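# Sharp Error Bounds for the Projected Multiobjective Multiclass SVM with the Sum-of-Distances Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hard-margin projected multiobjective SVM (**HPMAT**) of Martín-Barragán, Prieto and Liu has an explicit set of Pareto-optimal solutions. Each solution separates every pair of classes, and it labels an object by adding its signed distances to the pairwise hyperplanes. We ask whether any of these solutions labels the objects correctly.

Consider $m$ classes in dimension $l\ge2$ whose convex hulls are at least $\lambda\ge4$ times the largest class diameter apart. We prove that, in the worst case, the best Pareto-optimal solution makes errors in a fraction
$$\min\left\{1,\ \lambda^{-2}\log_+\left(m/\lambda^{3+2/(l-1)}\right)\right\}$$
of the classes, up to absolute constants inside and outside the logarithm. The separation needed to guarantee an error-free solution is therefore of order $m^{(l-1)/(3l-1)}$, while the worst-case fraction tends to zero exactly when $\lambda/\sqrt{\log m}\to\infty$. The upper bound is achieved by an explicit classifier. In contrast, for one-point classes drawn from a density with bounded support, the training accuracy of the single-objective solution tends to zero as $m$ grows.

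KEYWORDS: Multiclass multiobjective SVM; Pareto-optimal solution; Decision rule; Worst-case error

## 1 Introduction

A multiclass classifier built from Support Vector Machines (SVMs) [6] has two parts: a family of discriminant hyperplanes, and a rule that turns them into a class label. Margins measure the quality of the first part, but the accuracy depends on both.

Multiobjective SVMs treat the margins as separate objectives. In [4], Carrizosa and Martín-Barragán found all the Pareto-optimal solutions for two classes. Multiclass models are surveyed by Tatsumi and Tanino in [15]. In [12], Martín-Barragán, Prieto and Liu introduced the projected model **HPMAT** and obtained its whole Pareto-optimal set from one quadratic problem; see also [11]. Their decision rule in [12] gives each class the sum of the signed distances from the object to the $m-1$ hyperplanes of that class, and selects the largest sum. Unlike voting, such a rule reduces to $m$ affine functions, as is also noted in [14].

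This rule need not classify the training set correctly, even when every hyperplane does. The reason is that an object also receives scores from hyperplanes that were not trained on its class, which is known as the problem of non-competent classifiers [8]. In [1], Allwein, Schapire and Singer bounded the training error of rules that add nonnegative losses of the binary outputs, and improved bounds were given in [10]. The sum of signed distances corresponds to a linear loss, which is not nonnegative. In [7], Daniely, Sabato and Shalev-Shwartz compared pairwise voting and linear machines as hypothesis classes, which does not determine the error of a particular trained rule. We know of no earlier bound on the accuracy attainable within the Pareto-optimal set of **HPMAT**.

The first contribution of this paper is such a bound, together with a matching example. We consider dimension $l\ge2$ and classes whose distances are at least $\lambda\ge4$ times their largest diameter. For these problems we determine the worst-case fraction of classes in which the best Pareto-optimal solution errs, up to constants that depend on none of $m$, $l$ and $\lambda$. Two different thresholds appear. To guarantee a small fraction, $\lambda$ must be large compared with $\sqrt{\log m}$. To guarantee no errors, $\lambda$ must be at least of order $m^{(l-1)/(3l-1)}$, which is $m^{1/5}$ in the plane and approaches $m^{1/3}$ in high dimension.

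The second contribution concerns which solution to use. The upper bound is achieved by the solutions in which every class concedes the same total margin to the others. Their classifier is obtained by adding 1 to each binary SVM output before normalizing it. On random one-point classes this classifier makes no errors. On the same data, the single-objective solution and any subexponential number of solutions generated at random as in [12] misclassify almost all the objects.

Section 2 recalls the model and defines the error. The upper and lower bounds are proved in Section 3. Section 4 treats the single-objective and random solutions, and Section 5 compares the rule with two other normalizations. Section 6 concludes. Three proofs are deferred to the appendices.

## 2 The projected model and its decision rule

Let $G=\{1,\dots,m\}$ with $m\ge2$. The training objects of class $p$ form a nonempty finite set $I_p\subset\mathbb R^l$. We assume that the convex hulls $K_p=\operatorname{conv}I_p$ are pairwise disjoint. Norms are Euclidean, $a_+=\max\{a,0\}$, and $\log_+a=(\log a)_+$.

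### 2.1 Pareto-optimal solutions

For $p\ne q$, let $\delta^{pq}$ be the distance between $K_p$ and $K_q$, attained at $x^{pq}\in K_p$ and $x^{qp}\in K_q$. Define
$$u^{pq}=\frac{x^{pq}-x^{qp}}{\delta^{pq}},\qquad g^{pq}(x)=(u^{pq})^T(x-x^{qp}).$$
Since $x^{qp}$ is the point of $K_q$ nearest to $x^{pq}$, we have
$$g^{pq}(y)\le0,\qquad y\in K_q.\tag{1}$$
The binary hard-margin SVM bisects the segment from $x^{qp}$ to $x^{pq}$, see [3]. Its output is
$$f^{pq}(x)=(\omega_1^{pq})^Tx+b_1^{pq}=\frac{2g^{pq}(x)}{\delta^{pq}}-1,\qquad\|\omega_1^{pq}\|=\frac2{\delta^{pq}}.$$

In **HPMAT**, the variables are $(\omega^{pq},b^{pq})=-(\omega^{qp},b^{qp})$, and $\omega=(\omega^{pq})_{p<q}$. The problem is to maximize simultaneously the $m(m-1)$ margins
$$\varrho^{pq}=\min_{x\in I_p}\frac{(\omega^{pq})^Tx+b^{pq}}{\|\omega\|},\qquad p\ne q,$$
subject to all of them being positive. By Corollary 3.3 of [12], the Pareto-optimal solutions are exactly the positive multiples of the solutions given by
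$$(\omega_\theta^{pq})^Tx+b_\theta^{pq}=\frac{(\theta^{pq}+\theta^{qp})f^{pq}(x)+\theta^{qp}-\theta^{pq}}{2\theta^{pq}\theta^{qp}},\tag{2}$$
where all $\theta^{pq}>0$ and $\theta^{12}=1$. The choice $\theta\equiv1$ is the *single-objective solution*.

The decision rule of [12] assigns $x$ to the class with the largest score
$$d^p(x)=\sum_{q\ne p}\frac{(\omega^{pq})^Tx+b^{pq}}{\|\omega^{pq}\|}.\tag{3}$$
We say that an object $x$ of class $p$ is *correctly classified* if $d^p(x)>d^q(x)$ for all $q\neq p$. In our negative results some other class has a strictly larger score, so they do not depend on how ties are broken.

Substituting (2) into (3), we get
$$d^p(x)=\phi^p(x)-\sum_{q\ne p}r^{qp},\tag{4}$$
where
$$\phi^p(x)=\sum_{q\ne p}g^{pq}(x)=\sum_{q\ne p}\frac{f^{pq}(x)+1}{\|\omega_1^{pq}\|},\qquad r^{pq}=\frac{\delta^{pq}\theta^{qp}}{\theta^{pq}+\theta^{qp}}.\tag{5}$$
Here $r^{pq}$ is the distance from $I_p$ to the hyperplane between classes $p$ and $q$. Every family of positive numbers with $r^{pq}+r^{qp}=\delta^{pq}$ comes from a Pareto-optimal solution, as we see by taking $\theta^{pq}=r^{12}/r^{pq}$.

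### 2.2 Separated problems

To cover new objects as well as training objects, we let a problem specify compact convex regions $X_p\supseteq I_p$, where $X_p$ contains all possible objects of class $p$. The solutions depend only on the sets $I_p$. Rule (3) is unaffected by a change of scale, so we may fix the unit of length.

- A problem is *$\lambda$-separated* if $\operatorname{dist}(X_p,X_q)\ge1$ for all $p\ne q$ and $\operatorname{diam}X_p\le1/\lambda$ for all $p$. We write $\varepsilon=1/\lambda$.
- A solution *spoils* class $p$ if some point of $X_p$ is not correctly classified.

The quantity we study is
$$E(m,l,\lambda)=\max_{\text{problems}}\ \min_{\text{solutions}}\ \frac{\text{number of spoiled classes}}m .$$
The maximum is over all $\lambda$-separated problems with $m$ classes in $\mathbb R^l$. The minimum is over all Pareto-optimal solutions of **HPMAT**.

## 3 The error of the best Pareto-optimal solution

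**Theorem 3.1.** *Let $m\ge2$, $l\ge2$ and $\lambda\ge4$. Put $\gamma=3+\frac2{l-1}$ and $C=2\cdot10^6$. Then*
$$\frac1C\min\left\{1,\ \frac1{\lambda^2}\log_+\frac m{C\lambda^\gamma}\right\}\ \le\ E(m,l,\lambda)\ \le\ \frac C{\lambda^2}\log_+\frac{Cm}{\lambda^\gamma}.$$
*The upper bound is achieved by a Pareto-optimal solution whose classifier is $\arg\max_p\phi^p(x)$. The lower bound holds even if each class has at most two training objects, only training errors are counted, and arbitrary constants may be added to the scores.*

When the classes are equally likely, the probability of error is at most the fraction of spoiled classes. So the upper bound also holds for this probability, for any class distributions on the regions $X_p$. Half of the lower bound holds for it as well, with the uniform distribution on each $I_p$. We have not tried to optimize $C$.

**Corollary 3.2.** *Let $l\ge2$ and $\lambda\ge4$.*

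*(1) If $\lambda\ge(Cm)^{(l-1)/(3l-1)}$, every $\lambda$-separated problem has a Pareto-optimal solution without errors. If $\lambda<(m/C)^{(l-1)/(3l-1)}$, there is a $\lambda$-separated problem for which every Pareto-optimal solution has training errors.*

*(2) Let $m\to\infty$, with $l$ and $\lambda$ depending on $m$ in any way. Then $E(m,l,\lambda)\to0$ if and only if $\lambda^2/\log m\to\infty$.*

*Proof.* Part (1) follows from $1/\gamma=(l-1)/(3l-1)$. In part (2), the upper bound gives sufficiency. If $\lambda^2/\log m$ is bounded along a subsequence, then $\lambda^\gamma\le\lambda^5=m^{o(1)}$ along it, and the lower bound stays away from zero. □

### 3.1 Balanced solutions

We call a Pareto-optimal solution *balanced* if $\sum_{q\ne p}r^{qp}$ does not depend on $p$. By (4), all balanced solutions have the classifier $\arg\max_p\phi^p(x)$.

**Lemma 3.3.** *Every $\lambda$-separated problem with $\lambda\ge2$ has a balanced solution.*

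The proof is in Appendix 1. To use the classifier we only need formula (5), and not the corresponding $\theta$.

To see why balanced solutions are good, consider the convex function
$$F(x)=\sum_{s\in G}\operatorname{dist}(x,K_s).$$
By (1), $g^{ps}(x)\le\operatorname{dist}(x,K_s)$. So every $\phi^p$ is an affine minorant of $F$, and the class whose minorant is closest to $F$ wins. For one-point classes, $\phi^p$ touches $F$ at the object of class $p$, and its gradient is the spatial rank of that object up to scaling [13].

The next lemma shows that class $p$ can be spoiled only if the other classes, weighted by inverse distance, are concentrated near a line through it. We need some notation. Given points $c_1,\dots,c_m$ and a unit vector $e_p$, let $\sigma_{ps}$ be the sine of the angle between $e_p$ and $c_s-c_p$, and put
$$t_{ps}=\|c_p-c_s\|,\qquad U_p=\sum_{s\ne p}\frac1{t_{ps}},\qquad V_p=\sum_{s\ne p}\frac{\sigma_{ps}^2}{t_{ps}}.$$

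**Lemma 3.4.** *Consider a balanced solution of a $\lambda$-separated problem with $\lambda\ge4$. Choose $c_p\in X_p$ for every $p$, taking a point that is not correctly classified whenever $p$ is spoiled. Then for every spoiled class $p$ there is a unit vector $e_p$ such that*
$$15+V_p\le34\,\varepsilon^2U_p.\tag{6}$$

*Proof.* Write $x=c_p$, and take $q\ne p$ with $\phi^q(x)\ge\phi^p(x)$. Recall that $t_{ps}\ge1$ and $\varepsilon\le1/4$.

First we bound $F(x)-\phi^p(x)$ from above. For $s\ne p$, let
$$v=x-x^{sp}=\delta^{ps}u^{ps}+(x-x^{ps}).$$
The component of $v$ along $u^{ps}$ is $\alpha=g^{ps}(x)>0$, and its orthogonal component has norm at most $\varepsilon$. Also $\|v\|\ge t_{ps}-\varepsilon\ge\frac34t_{ps}$ and $\alpha\ge\|v\|-\varepsilon\ge\frac12t_{ps}$. Hence
$$\operatorname{dist}(x,K_s)-g^{ps}(x)\le\|v\|-\alpha\le\frac{\varepsilon^2}{\|v\|+\alpha}\le\frac{4\varepsilon^2}{5t_{ps}}.$$
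Since $\operatorname{dist}(x,K_p)\le1/4$, we obtain
$$F(x)-\phi^p(x)\le\frac14+\frac45\varepsilon^2U_p.\tag{7}$$

Next we bound $F(x)-\phi^q(x)$ from below. Fix $z\in K_q$ and write $z-x=\Delta e_p$, with $\|e_p\|=1$ and $\Delta\ge1$. We use two elementary facts. The sine of the angle between two lines satisfies the triangle inequality. If two vectors of norm at least 1 differ by at most $\varepsilon$, the sine of their angle is at most $\varepsilon$. In particular, $\sigma_{pq}\le\varepsilon$.

Let $s\ne p,q$, and let $y$ be the point of $K_s$ nearest to $x$. Now put $v=x-y$ and $v'=x^{qs}-x^{sq}=\delta^{qs}u^{qs}$, and let $\psi$ be the angle between them. By (1), $g^{qs}(x)\le(u^{qs})^Tv$. Therefore
$$\operatorname{dist}(x,K_s)-g^{qs}(x)\ge\|v\|(1-\cos\psi)\ge\tfrac12\|v\|\sin^2\psi.\tag{8}$$
The vector $v$ is within $\varepsilon$ of $c_p-c_s$. So $1\le\|v\|\le\frac54t_{ps}$, and the sine of the angle between $v$ and $e_p$ is at least $\sigma_{ps}-\varepsilon$. Moreover,
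$$v'=v+\Delta e_p+(x^{qs}-z)+(y-x^{sq}).$$
Thus the component of $v'$ orthogonal to $v$ has norm at least $\Delta(\sigma_{ps}-\varepsilon)-2\varepsilon\ge\Delta(\sigma_{ps}-3\varepsilon)$. On the other hand,
$$\|v'\|=\delta^{qs}\le\|z-y\|\le\Delta+\|v\|\le2\Delta\|v\|.$$
It follows that $\sin\psi\ge(\sigma_{ps}-3\varepsilon)_+/(2\|v\|)$. So the right-hand side of (8) is at least
$$\frac{(\sigma_{ps}-3\varepsilon)_+^2}{10\,t_{ps}}.$$
This last expression vanishes for $s=q$. We also have $\operatorname{dist}(x,K_q)\ge1$ and $\operatorname{dist}(x,K_p)-g^{qp}(x)\ge0$. Using $(\sigma-3\varepsilon)_+^2\ge\frac12\sigma^2-9\varepsilon^2$, we conclude that
$$F(x)-\phi^q(x)\ge1+\sum_{s\ne p}\frac{(\sigma_{ps}-3\varepsilon)_+^2}{10\,t_{ps}}\ge1+\frac{V_p}{20}-\frac9{10}\varepsilon^2U_p.\tag{9}$$
As $\phi^q(x)\ge\phi^p(x)$, inequalities (7) and (9) give (6). □

### 3.2 The upper bound

We now show that (6) cannot hold for many classes at once. The main tool is the following lemma. It is related to the comparison between conical Riesz energies and projections of a measure studied by Chang and Tolsa [5]. Here we need a constant that is independent of the dimension, and a direction that may change from point to point. The reciprocal counting is in the spirit of the Caro–Wei bound for independent sets, see [2].

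**Lemma 3.5.** *Let $c_1,\dots,c_m\in\mathbb R^l$ have mutual distances at least 1. Let $S\subseteq G$, and let $e_p$, $p\in S$, be arbitrary unit vectors. For every $z\in\mathbb R^l$ and $R\ge1$,*
$$\sum_{p\in S:\ \|c_p-z\|\le R}\frac1{1+V_p}\le576R.$$

*Proof.* Let $\Gamma$ be a standard Gaussian vector and $\pi_s=\Gamma^T(c_s-z)$. Divide the real line into half-open intervals of length $1/4$. Let $N_p\geq 1$ be the number of $s\in G$ for which $\pi_s$ lies in the same interval as $\pi_p$. For each $p$ in the sum, define the event
$$\Omega_p=\{|\Gamma^Te_p|\ge1,\ |\pi_p|\le2R\}.$$
Its probability is at least $0.31-0.05>1/4$. At most $16R+2\le18R$ intervals meet $[-2R,2R]$, so
$$\sum_p\frac{\mathbf 1_{\Omega_p}}{N_p}\le18R.\tag{10}$$

Fix $s\ne p$, and write $t=t_{ps}$ and $\sigma=\sigma_{ps}$. We claim that
$$\mathbb P\left(|\Gamma^Te_p|\ge1,\ |\pi_s-\pi_p|<\tfrac14\right)\le\frac{2\sigma^2}t.\tag{11}$$
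If $\sigma=0$, the event is empty. Otherwise
$$\pi_s-\pi_p=t\left(\pm\sqrt{1-\sigma^2}\,\xi+\sigma\zeta\right),$$
where $\xi=\Gamma^Te_p$ and $\zeta$ are independent standard normal variables. Given $\xi$ with $|\xi|\ge1$, the event confines $\zeta$ to an interval of length $1/(2t\sigma)$.

It is enough to check that the normal density $\varphi$ is at most $4\sigma^3$ on this interval. For $\sigma\ge1/2$, this holds because $\varphi<1/2$. For $\sigma<1/2$, every $\zeta$ in the interval satisfies $|\sigma\zeta|\ge\frac{\sqrt3}2-\frac14>\frac12$. The inequality $|\zeta|^3\varphi(\zeta)<1/2$, valid for all $\zeta$, then gives the bound. This proves (11).

Summing (11) over $s$ gives $\mathbb E[\mathbf 1_{\Omega_p}N_p]\le1+2V_p$. By the Cauchy–Schwarz inequality,
$$\mathbb E\left[\frac{\mathbf 1_{\Omega_p}}{N_p}\right]\ge\frac{\mathbb P(\Omega_p)^2}{1+2V_p}\ge\frac1{32(1+V_p)}.$$
The result follows by taking expectations in (10). □

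A second lemma says that a narrow cone has too little room near its vertex to account for (6). This is where the dimension enters.

**Lemma 3.6.** *Let $l\ge2$, $\lambda\geq4$ and $T=10^{-4}\lambda^{\gamma-2}$. Let $c_1,\dots,c_m\in\mathbb R^l$ have mutual distances at least 1. For every $p$ and every unit vector $e_p$,*
$$\sum_{s\ne p:\ \sigma_{ps}\le10\varepsilon,\ t_{ps}\le T}\frac1{t_{ps}}\le\frac{\lambda^2}4.$$

The proof is in Appendix 2.

*Proof of the upper bound in Theorem 3.1.* Take a balanced solution. Let $S$ be its set of spoiled classes, and suppose that $k=|S|>0$. Choose the points $c_p$ and the directions $e_p$ as in Lemma 3.4.

Consider the right-hand side of (6). The terms with $\sigma_{ps}>10\varepsilon$ contribute at most $0.34V_p$. By Lemma 3.6, the remaining terms with $t_{ps}\le T$ contribute at most $8.5$. Hence
$$1+V_p\le68\,\varepsilon^2\sum_{s:\ t_{ps}>T}\frac1{t_{ps}},\qquad p\in S.$$
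We divide by $1+V_p$, sum over $p\in S$, and use $1/t=\int_t^\infty R^{-2}\,dR$. This gives
$$k\le68\,\varepsilon^2\sum_{s\in G}\int_T^\infty\frac{\nu_s(R)}{R^2}\,dR,\qquad\nu_s(R)=\sum_{p\in S:\ 0<t_{ps}\le R}\frac1{1+V_p}.$$
Note that $\nu_s(R)=0$ for $R<1$. So Lemma 3.5 gives, for all $R>0$,
$$\nu_s(R)\le\min\{576R,k\}\le\frac{1152Rk}{576R+k}.$$
Integrating, and writing $y=k/(576T)$, we obtain
$$k\le68\cdot1152\,\varepsilon^2m\log(1+y).\tag{12}$$
Equivalently, $y\le A\log(1+y)$, where $A=136\,\varepsilon^2m/T\le Cm/\lambda^\gamma$.

Since $y>0$ and $\log(1+y)\le y/\sqrt{1+y}$, we get $1<\sqrt{1+y}\le A$. So spoiled classes can exist only if $A>1$. In that case $\log(1+y)\le2\log A$, and (12) gives $k/m\le C\varepsilon^2\log A$. □

### 3.3 The lower bound

The example is a long row in which couples of neighbouring classes alternate with thick blocks of one-point classes. Each one-point class slightly tilts the boundary between the two classes of a couple, and all the tilts have the same sign.

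*Proof of the lower bound in Theorem 3.1.* We may assume that $m>C\lambda^\gamma$. Put
$$a=\frac1{2\lambda},\qquad L=\log\frac m{10^5\lambda^\gamma}>1,\qquad n=\left\lfloor\frac{80\lambda^2}L\right\rfloor+1,$$
$$h=(2n)^{1/(l-1)},\qquad J=\lceil5\lambda h\rceil,\qquad N=\left\lfloor\frac m{J(n+2)}\right\rfloor.$$
We have $n+2\le81\lambda^2$, $1\le h\le162\lambda^{2/(l-1)}$ and $J\le6\lambda h$. Hence $J(n+2)\le10^5\lambda^\gamma$, which gives $N\ge1$ and $\log(N+1)>L$.

Write $\mathbb R^l=\mathbb R\times\mathbb R^{l-1}$, and let $e$ be the first coordinate vector of $\mathbb R^{l-1}$. In the half-ball $\{y:\|y\|\le h,\ e^Ty\le0\}$, take a maximal set of points with mutual distances at least 1. The unit balls around them cover the half-ball, so there are at least $h^{l-1}/2=n$ points. Let $Y$ consist of $n$ of them.

For all integers $0\le j<N$ and $0\le i<J$, we create the following classes, which we say belong to period $j$:

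- A *couple* of classes $I_q=\{(\kappa,ae)\}$ and $I_p=\{(\kappa+1,0),(\kappa+1,2ae)\}$, where $\kappa=5Jj+2i$.
- The $n$ *block classes* $\{(5Jj+3J+i,\,y)\}$, $y\in Y$.

This gives $NJ(n+2)\le m$ classes. We complete them to $m$ with further block classes $\{(5JN+i,0)\}$, $i=0,1,\dots$. With $X_p=K_p$, the problem is $\lambda$-separated.

Fix a couple $(p,q)$ in period $j$. Let $x=(\kappa+1,2ae)\in I_p$ and $x'=(\kappa,ae)\in I_q$, and consider
$$Q=\big[d^p(x)-d^q(x)\big]+\big[d^q(x')-d^p(x')\big].$$
The constants in the scores cancel. Since $u^{pq}=(1,0)$ and $x-x'=(1,ae)$, formula (4) gives
$$Q=2+\sum_{s\ne p,q}(u^{ps}-u^{qs})^T(1,ae).\tag{13}$$

If $s$ belongs to another couple, then $u^{ps}=u^{qs}=\pm(1,0)$, and its term is zero.

Now let $s$ be a block class, with object $z$. The second coordinate of $z$ is nonpositive, so the point of $K_p$ nearest to $z$ is $(\kappa+1,0)=x'+(1,-ae)$. For $0\le\tau\le1$, put
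$$v=x'+\tau(1,-ae)-z,\qquad\hat v=v/\|v\|.$$
As $\tau$ goes from 0 to 1, $\hat v$ goes from $u^{qs}$ to $u^{ps}$. Differentiating $\hat v$ with respect to $\tau$, we get
$$(u^{ps}-u^{qs})^T(1,ae)=\int_0^1\frac{1-\hat v_1^2-a^2+a^2\hat v_2^2}{\|v\|}\,d\tau,$$
where $\hat v_1$ and $\hat v_2$ are the first two coordinates of $\hat v$. The first coordinate of $v$ has absolute value at least $J$, and the rest of $v$ has norm at most $h+a\le aJ/2$. So $\hat v_2^2\le1-\hat v_1^2\le a^2/4$, and the numerator is at most $-a^2/2$. Thus every block class contributes a negative term to (13).

For the $Jn$ block classes of period $j'$, we have $\|v\|\le5J(|j-j'|+1)$. Therefore
$$Q\le2-\frac{a^2n}{10}\sum_{j'=0}^{N-1}\frac1{|j-j'|+1}\le2-\frac{n\log(N+1)}{40\lambda^2}<0.$$
So at least one of $x$ and $x'$ is misclassified.

There are $NJ$ disjoint couples, and $m<(N+1)J(n+2)\le6NJn$. The fraction of classes with a training error is therefore at least
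$$\frac1{6n}\ge\frac1{960}\min\left\{1,\frac L{\lambda^2}\right\}.$$
As $L\ge\log(m/(C\lambda^\gamma))$, the proof is complete. □

## 4 Single-objective and randomly generated solutions

The choice of the solution in Theorem 3.1 matters, even for one-point classes. Table 1 shows the scores for $I_p=\{p\}\subset\mathbb R$ and $m=5$. The single-objective solution misclassifies two of the five objects.

Table 1. Scores for five one-point classes on a line

| Class $p$ | $d^p(x)$, $\theta\equiv1$ | Label of $x=p$ | $d^p(x)$, balanced | Label of $x=p$ |
|---|---|---|---|---|
| 1 | $9-4x$ | 2 | $10-4x$ | 1 |
| 2 | $7.5-2x$ | 2 | $7-2x$ | 2 |
| 3 | $3$ | 3 | $2$ | 3 |
| 4 | $2x-4.5$ | 4 | $2x-5$ | 4 |
| 5 | $4x-15$ | 4 | $4x-14$ | 5 |

In Section 5 of [12], the Pareto-optimal set is explored by drawing numbers $z^{pq}$ uniformly from $(0,1)$ and taking $\theta^{pq}=z^{12}/z^{pq}$. We call the result a *random solution*, where the $z^{pq}$ are independent of each other and of the data. With many classes, this search can miss all the good solutions.

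**Theorem 4.1.** *Fix a probability density with bounded support in $\mathbb R^l$, $l\ge1$. Let $c_1,c_2,\dots$ be independent samples from it, and let $I_p=\{c_p\}$ for $p\le m$. Consider the single-objective solution together with $M\geq1$ random solutions, where $\log M=o(m)$. As $m\to\infty$, the fraction of training objects that are correctly classified by at least one of these solutions tends to zero in probability. In contrast, almost surely, a balanced solution classifies all the training objects correctly for every $m$.*

The proof is in Appendix 3.

## 5 Other normalizations of the scores

The errors in Theorem 3.1 come from the way the hyperplanes are combined. Majority voting with the same hyperplanes has no training errors, but it is not in general a linear machine. It is therefore useful to compare (3) with other sums of the outputs $f^{pq}$.

Omitting the normalization can make matters worse. For the classes $\{0\}$, $\{4\}$ and $\{5\}$ on a line, the sums $\sum_qf^{1q}$ and $\sum_qf^{2q}$ have slopes $-9/10$ and $-3/2$. No choice of added constants then classifies both $0$ and $4$ correctly.

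Dividing by the squared norm removes the dependence on $m$.

**Proposition 5.1.** *For a $\lambda$-separated problem with $\lambda\ge2$, the scores $\tilde d^p(x)=\sum_{q\ne p}f^{pq}(x)/\|\omega_1^{pq}\|^2$ spoil no class.*

*Proof.* We have $4f^{ps}(x)/\|\omega_1^{ps}\|^2=\|x-x^{sp}\|^2-\|x-x^{ps}\|^2$. Let $x\in X_p$ and $q\ne p$. The pair $\{p,q\}$ contributes at least $2(1-\varepsilon^2)>0$ to $4(\tilde d^p(x)-\tilde d^q(x))$.

For $s\ne p,q$, put $v=x^{sp}-x^{sq}$. Then $\|v\|\le\varepsilon$, and $(x^{qs}-x^{sq})^Tv\le0$ by (1). The contribution of $s$ is
$$\begin{aligned}&\|x-x^{sp}\|^2-\|x-x^{sq}\|^2+\|x-x^{qs}\|^2-\|x-x^{ps}\|^2\\&\qquad=\|x-x^{qs}-v\|^2-2(x^{qs}-x^{sq})^Tv-\|x-x^{ps}\|^2\\&\qquad\ge(1-\varepsilon)^2-\varepsilon^2\ge0.\end{aligned}$$
Hence $\tilde d^p(x)>\tilde d^q(x)$. □

The one-against-one model **HMOAO** of [12] allows the score of class $p$ to use any linear combination of the vectors $\omega_1^{pq}$. After rescaling the scores, Proposition 5.1 shows that this model is feasible whenever $\lambda\ge2$.

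## 6 Conclusion

Under the sum-of-distances rule, moving within the Pareto-optimal set of **HPMAT** changes only the constant terms of the scores. For $l\ge2$ and $\lambda\ge4$, Theorem 3.1 determines what this freedom can achieve in the worst case, up to absolute constants. Balanced solutions achieve it, and their classifier needs no optimization beyond the binary SVMs. This gives a reason to use the multiobjective model even when all misclassification costs are equal.

For problems with many classes, the results suggest using the scores (5), or the squared normalization if the rule may be changed. All our statements concern hard margins and rule (3) applied to all the classes at once. They do not conflict with the experiments of [12], which use soft margins and at most ten classes. We leave the soft-margin model open.

## Appendix 1. Proof of Lemma 3.3

For $S\subseteq G$, let $\delta(S)$ be the sum of $\delta^{ps}$ over the unordered pairs in $S$, and put $\delta^{pp}=0$. Let $|S|=n\ge1$ and $q\notin S$. For $p,s\in S$,
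$$x^{pq}-x^{sq}=\delta^{pq}u^{pq}-\delta^{sq}u^{sq}+(x^{qp}-x^{qs}).$$
Since $\delta^{pq},\delta^{sq}\ge1$, it follows that
$$\delta^{ps}\le(\delta^{pq}-1)+(\delta^{sq}-1)+\|u^{pq}-u^{sq}\|+\varepsilon.\tag{14}$$
Summing over all $n^2$ ordered pairs, we have
$$\sum_{p,s}\|u^{pq}-u^{sq}\|^2=2n^2-2\Big\|\sum_pu^{pq}\Big\|^2\le2n^2.$$
So $\sum_{p,s}\|u^{pq}-u^{sq}\|\le\sqrt2\,n^2$. As $\varepsilon\le1/2<2-\sqrt2$, summing (14) gives $\delta(S)<n\sum_{p\in S}\delta^{pq}$. This says that $\delta(S)/|S|$ increases strictly when a class is added to $S$. Hence
$$\delta(S)<\frac{|S|}m\,\delta(G),\qquad\emptyset\ne S\subsetneq G.\tag{15}$$
Choose $\tau>0$ so small that the numbers $a^{pq}=\delta^{pq}-2\tau$, $p\neq q$, are positive and their sums $a(S)$ still satisfy (15).

The rest is the flow argument for orienting a graph with prescribed degrees, compare [9]. Join a source to each pair $\{p,q\}$ with capacity $a^{pq}$. Join this pair to $p$ and to $q$ with infinite capacity. Join each class to a sink with capacity $a(G)/m$. A cut whose source side contains exactly the classes in $S$ has capacity at least
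$$a(G)-a(S)+\frac{|S|}m\,a(G)\ge a(G).$$
By the max-flow min-cut theorem, some flow saturates all the arcs at the source and at the sink.

Let $r^{qp}$ be $\tau$ plus the flow from $\{p,q\}$ to $p$. Then $r^{qp}>0$ and $r^{pq}+r^{qp}=\delta^{pq}$. Moreover $\sum_{q\ne p}r^{qp}=a(G)/m+(m-1)\tau$ for every $p$. By Section 2.1, these numbers define a balanced solution. □

## Appendix 2. Proof of Lemma 3.6

If $T<1$, the sum is empty, so assume $T\ge1$. For $R\ge1$, the points with $\sigma_{ps}\le10\varepsilon$ and $t_{ps}\le R$ lie in a cylinder with axis direction $e_p$, length $2R$ and radius $\rho=10\varepsilon R$. Cut it into at most $5R$ slices of thickness at most $1/2$.

Within one slice, the projections of the points onto $e_p^\perp$ have mutual distances greater than $1/2$. If $\rho\le1/4$, the slice contains at most one point. Otherwise, by comparing volumes, it contains at most $(4\rho+1)^{l-1}\le(8\rho)^{l-1}$ points. So the points with $R/2<t_{ps}\le R$ contribute at most
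$$10\left(1+(80\varepsilon R)^{l-1}\right)$$
to the sum. Adding over those $R=T,T/2,T/4,\dots$ that are at least 1, we get the bound
$$10\log_2(2T)+20(80\varepsilon T)^{l-1}.$$
Since $T\le10^{-4}\lambda^3$, the first term is at most $30T^{2/3}\le0.07\lambda^2$. The second term equals $20(0.008)^{l-1}\lambda^2\le0.16\lambda^2$. Their sum is less than $\lambda^2/4$. □

## Appendix 3. Proof of Theorem 4.1

The points are almost surely distinct. After rescaling, the problem with $X_p=I_p$ is $\lambda$-separated for every $\lambda$. A balanced solution exists by Lemma 3.3. Inequality (6) is impossible for small $\varepsilon$, so this solution makes no errors.

Next consider the single-objective solution. Its scores are
$$\bar d^p(x)=\sum_{s\le m,\ s\ne p}\left(\frac{(c_p-c_s)^T(x-c_p)}{\|c_p-c_s\|}+\frac12\|c_p-c_s\|\right).$$
Let $\Phi(y)=\mathbb E\|y-c_1\|$. This function is convex and continuously differentiable, with $\nabla\Phi(y)=\mathbb E[(y-c_1)/\|y-c_1\|]$. By the strong law of large numbers, almost surely, for every $q$,
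$$\frac{\bar d^q(c_1)-\bar d^1(c_1)}m\longrightarrow\Psi(c_1,c_q),$$
where
$$\Psi(x,y)=\nabla\Phi(y)^T(x-y)+\tfrac12\big(\Phi(y)-\Phi(x)\big).$$
The function $\Psi$ is continuous, and $\Psi(x,y)=\frac12\nabla\Phi(x)^T(x-y)+o(\|x-y\|)$ as $y\to x$.

Almost surely, $\nabla\Phi(c_1)\ne0$. For $l\ge2$, this holds because $\Phi$ is strictly convex. For $l=1$, it holds because $(1+\Phi')/2$ is the continuous distribution function of $c_1$.

Also, $c_1$ is almost surely a Lebesgue density point of the support. So the support contains points $y$ arbitrarily close to $c_1$ for which $c_1-y$ makes an angle less than $\pi/3$ with $\nabla\Phi(c_1)$. Hence the open set $\{y:\Psi(c_1,y)>0\}$ meets the support, and almost surely it contains some $c_q$. We conclude that
$$\liminf_{m\to\infty}\ \frac1m\max_{q\le m}\left(\bar d^q(c_1)-\bar d^1(c_1)\right)>0\quad\text{almost surely}.\tag{16}$$

For a random solution, (4) and (5) give
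$$d^p-\bar d^p=\sum_{q\ne p}\delta^{pq}\left(\frac12-\frac{z^{qp}}{z^{pq}+z^{qp}}\right).$$
Given the data, the terms are independent and have mean zero. Each ranges over an interval of length at most $D$, the diameter of the support. Put $\eta_m=D\sqrt{\log(mM)/m}$, which tends to zero. By Hoeffding's inequality and a union bound, with probability at least $1-2/(mM)$ we have $|d^p-\bar d^p|\le\eta_mm$ for all classes and all $M$ random solutions.

On this event, all $M+1$ solutions misclassify every object $c_p$ that satisfies
$$\max_{q\le m}\left(\bar d^q(c_p)-\bar d^p(c_p)\right)>2\eta_mm.$$
By (16), $c_1$ satisfies this inequality with probability tending to 1. By symmetry, the expected fraction of objects that fail it tends to zero. Markov's inequality completes the proof. □
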